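# One-shot learning of residual tree automata and the transition table barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known bounds for inferring a residual tree automaton from membership and equivalence queries contain a factor $I^\rho$, where $I$ bounds the index of the language and $\rho$ is the maximal rank. We show that this factor is essentially unavoidable if the hypotheses are tree automata and the teacher may choose counterexamples adversarially. For every fixed $\rho\ge2$ and $\varepsilon>0$ we construct languages of index at most $I$ whose residual automata have only $O(\log^4 I)$ transitions. On these languages, any learner must either ask superpolynomially many queries in $I$ or submit an automaton with at least $I^{1-\varepsilon}$ states and $I^{\rho-\varepsilon}$ transitions. Both exponents are optimal, and no complexity assumption is used. Hypotheses over binary encodings of the trees still need $I^{\lceil\rho/3\rceil-\varepsilon}$ states. Yet each of the languages is characterized by a single small example. We also show that the barrier disappears if the learner additionally receives a sample exhibiting every prime residual. The time is then polynomial in the sizes of the sample, the counterexamples and the smallest residual automaton, whatever the index and the rank.

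**Keywords:** Grammatical inference, one-shot learning, query learning, residual tree automata, lower bounds, polynomial characterizability

## 1 Introduction

A central task of Grammatical Inference is to reconstruct an automaton for an unknown regular language $L$ at a cost that is reasonable compared to the size of that automaton. We work in the one-shot model, where the learner must stop and commit itself to one answer. Three sources of information will play a role.

- *Membership queries (MQs):* The learner names an object and is told whether it belongs to $L$.
- *Equivalence queries (EQs):* The learner submits a hypothesis. The teacher either confirms it or picks an object that it misclassifies.
- *A finite sample:* The learner is handed some objects before it starts.

Angluin's LSTAR [2] infers the minimal deterministic automaton of a string language from MQs and EQs. Its running time is polynomial in the number of states of that automaton, the *index* $I_L$, and in the size $\zeta$ of the counterexamples. The versions for trees [18, 9] maintain a transition table with $I_L^{\,\rho}$ entries for each symbol of rank $\rho$. For deterministic targets this exponent was later removed by Drewes and Högberg [10], whose learner is polynomial in the size of the minimal *partial* automaton and thus pays only for transitions that are really there.

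Residual automata [8, 6] are non-deterministic, have a canonical form, and can be exponentially smaller than deterministic ones. Learners from MQs and EQs were given by Bollig et al. [5] for strings and by Kasprzik [14] for trees. Their guarantees do not profit from this succinctness: the bound in [14] contains the factor $(\zeta I_L)^\rho$, however small the target is. Kasprzik distinguishes a *horizontal* source of exponential cost, non-determinism, from a *vertical* one, the branching of trees. In connection with context-free grammars she also conjectures that the difficulty of learning from MQs and EQs is explained by a lack of *polynomial characterizability* [7], that is, of small samples which determine the target for a learner.

This raises the question whether the factor $I_L^{\,\rho}$ belongs to the algorithms or to the problem. One might hope at least for a residual counterpart of [10], polynomial in the index, the rank and the number of transitions of the smallest residual automaton. The lower bounds in the literature do not exclude this. Counting arguments, and the bound of Marušić and Worrell [16] for multiplicity tree automata, concern targets whose descriptions are themselves as large as the table. The cryptographic bound of Angluin and Kharitonov [4] for non-deterministic automata concerns strings, where time polynomial in the index always suffices.

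We show that the factor belongs to the problem, provided that hypotheses are tree automata (of any kind) and that the teacher is adversarial. For every fixed rank $\rho\ge2$, a learner with polynomially many queries can be forced to write down an automaton almost as large as a complete deterministic table, although the target has polylogarithmic size (Theorem 1). Thus the horizontal and the vertical cost are both incurred, on the same targets. Encoding the trees as binary ones reduces the exponent by a factor of at most three. Our targets are polynomially characterizable, so the obstacle is of a different nature. Theorem 2 locates it: once the learner holds one tree for each state of the canonical residual automaton, neither cost remains. See Figure 1.

| target | MQs & EQs | MQs, EQs & a tree for each state |
|---|---|---|
| *deterministic* | polynomial [10] | polynomial [10] |
| *residual* | $I_L^{\,\rho-\varepsilon}$ can be forced (Theorem 1) | polynomial (Theorem 2) |

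Figure 1: Learning time with tree automata as hypotheses, measured against the sizes of the target and of the data received

Several ingredients are borrowed. Answering queries according to a language that no admissible hypothesis describes is the certificate method of [12, 13]. Accepting all inputs that fail a local check is a device used in [4], and hiding information behind a long key goes back at least to [1]. Random inner products are the standard equality test of communication complexity [15]. The term *anchor* is taken from [17]. The learner of Theorem 2 combines contradiction backtracing [19], as applied to non-deterministic automata by Yokomori [21], with the minimization step known from the learning of monotone DNF formulas [3].

Section 2 fixes the notation. Subsection 3.1 contains the lower bound and Subsection 3.2 the algorithm. Section 4 discusses their scope.

## 2 Preliminaries

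We write $[m]$ for $\{1,\dots,m\}$. Logarithms have base 2.

### 2.1 Trees

Trees are terms over a finite ranked alphabet $\Sigma$. The size of a tree is its number of nodes. For a set $X$ of trees, $\|X\|$ is the sum of their sizes and $Subt(X)$ is the set of their subtrees. A *context* $e$ is a tree with exactly one leaf labeled $\Box$, and $e[t]$ results from putting $t$ in the place of that leaf.

**Definition 1** A *finite-state tree automaton (FTA)* consists of a finite set of states, some of them accepting, and of *transitions* $f(q_1,\dots,q_k)\to q$, where $f\in\Sigma$ has rank $k$. We call $f(q_1,\dots,q_k)$ the *left side* of the transition. A *run* labels the nodes of a tree with states in accordance with the transitions. The set of states that runs can assign to the root of $t$ is $\delta^*(t)$, and $t$ is accepted if this set contains an accepting state. By $\mathcal C_q$ we denote the set of contexts that have an accepting run in which $\Box$ is labeled with $q$.

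A learner might try to avoid large tables by splitting symbols of high rank into binary ones. We allow it to do so with any order and bracketing of the arguments.

**Definition 2** A *binary encoding* $\varphi$ assigns to each $f\in\Sigma$ of rank $k$ a tree $\varphi_f$ over an alphabet of maximal rank at most 2 and the variables $x_1,\dots,x_k$, in which each variable labels exactly one leaf. The tree $\varphi(f(t_1,\dots,t_k))$ is obtained from $\varphi_f$ by substituting $\varphi(t_j)$ for $x_j$. A *binarized automaton* consists of a binary encoding $\varphi$ and an FTA. It accepts $t$ if that FTA accepts $\varphi(t)$, and a run on $t$ means a run on $\varphi(t)$.

### 2.2 Residual languages

The following notions are from [6].

**Definition 3** The *residual* of a tree $t$ with respect to $L$ is $t^{-1}L=\{e\mid e[t]\in L\}$. The *index* $I_L$ is the number of residuals. A residual is *prime* if it is not the union of the residuals strictly contained in it. An FTA for $L$ is *residual* (an *RFTA*) if each $\mathcal C_q$ is a residual. We write $\tau_L$ for the least number of transitions of an RFTA for $L$.

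If $L$ is regular then $I_L$ is finite, so every residual is the union of the prime residuals contained in it. In any FTA for $L$ we have

$$t^{-1}L=\bigcup_{q\in\delta^*(t)}\mathcal C_q. \tag{1}$$

Hence $I_L$ is at most the number of distinct sets $\delta^*(t)$. An *anchor* of a state $q$ is a tree $t$ with $\delta^*(t)=\{q\}$. By (1), an FTA in which all states have anchors is residual. Also by (1), every prime residual occurs among the sets $\mathcal C_q$ of every RFTA. The canonical RFTA of [6] has exactly the prime residuals as its states.

**Definition 4** A finite set $X$ of trees is *prime-complete* for $L$ if every prime residual equals $s^{-1}L$ for some $s\in Subt(X)$.

Since prime residuals are non-empty, there is always such a set consisting of one member of $L$ for each prime residual. Unlike the representative samples in [14], it need not exhibit the transitions of any automaton.

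### 2.3 Learners

Hypotheses are written out explicitly. The teacher may return any correct counterexample. As in [2], a time bound must hold at every moment of a run, with $\zeta\ge1$ bounding the size of the counterexamples received up to that moment.

Following [7, 14], we call a class of automata *polynomially characterizable* if there is a polynomial-time learner such that each automaton in the class has a sample of polynomial size with the following property: the learner identifies its language from all correctly labeled data including that sample.

## 3 Two settings, one canonical representation

### 3.1 MQs and EQs

Fix $\rho\ge2$ and $0<\varepsilon<1$. In this subsection, constants in the $O$-notation may depend on both.

**Definition 5** With respect to a number $I$, a hypothesis is *small* if it is

- an FTA with fewer than $I^{1-\varepsilon}$ states, or
- an FTA with fewer than $I^{\rho-\varepsilon}$ transitions, or
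- a binarized automaton with fewer than $I^{\lceil\rho/3\rceil-\varepsilon}$ states.

**Theorem 1** *There is an alphabet $\Sigma$ of maximal rank $\rho$, depending only on $\rho$, such that for infinitely many $I$ there is a finite class of tree languages over $\Sigma$, each with a teacher, with the following properties.*

*(a) Each language has index at most $I$ and is recognized by an RFTA with $O(\log^4I)$ states and transitions.*

*(b) These RFTA are polynomially characterizable, each by one positive example of size $O(\log^4 I)$.*

*(c) Take any learner, possibly randomized and computationally unbounded, and any $\mu\in\mathbb N$. Draw the target uniformly from the class. Stop the learner as soon as it is about to submit a hypothesis that is not small or to ask more than $\mu$ queries. Then with probability at least*

$$1-(\mu+1)\,I^{-(\log I)/2}$$

*it has not returned a correct description, and each of its EQs has been answered by a counterexample of size $O(\log^6I)$.*

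**Why does it work?** We first give an informal outline. The teacher pretends that the target is a fixed language, the *decoy*. Its trees list linear equations between vectors, grouped into many passes. A coherence condition, whose violation a small automaton can guess, ensures that a false equation in one pass entails false equations in all passes. The decoy contains the incoherent trees and the trees in which all equations hold.

A real target only checks one secret linear combination of the coordinates in each pass. This is cheap, and by coherence it is wrong on any given tree with very small probability. So the learner cannot tell the target from the decoy unless it submits a hypothesis that agrees with the decoy on all short trees. However, a small hypothesis cannot keep track of the vectors in an equation. We use this to falsify equations in every pass, coherently and without disturbing an accepting run.

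#### 3.1.1 Protocols and the decoy

Fix an integer $b>2\rho/\varepsilon$, and note that $b\ge5$. Let $m$ be a sufficiently large multiple of $2b$, and put

$$n=bm,\qquad \theta=\frac m{2b},\qquad P=n^2,\qquad I=4P\,2^n .$$

Since $2\rho m=(2\rho/b)n$ and $2\rho/b<\varepsilon$, for large $m$ we have

$$I^{k-\varepsilon}\cdot2^{2\rho m}<2^{kn}\qquad\text{for }1\le k\le\rho. \tag{2}$$

Let $\mathbb F$ be the field with $2^b$ elements and let $V=\mathbb F^m$, so that $|V|=2^n$. Fix distinct elements $\alpha_1,\dots,\alpha_\rho$ of $\mathbb F$ and a basis $v_1,\dots,v_n$ of $V$ over the two-element field. Put $\nu=\lceil\rho/2\rceil$.

We need a standard kind of expanding graph (compare [20]). Its existence is proven in Appendix A.1.

**Lemma 1** *There are sets $N(1),\dots,N(m)\subseteq[m]$ with at most $12b^2$ elements each such that, for every $Y\subseteq[m]$ with $|Y|\ge\theta$, the set $out(Y):=\{i\mid N(i)\cap Y=\emptyset\}$ has at most $\theta/2$ elements.*

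The alphabet $\Sigma$ has the constants $\bot,\circ,\star$, the unary symbols $0,1,\mathsf s,\#,\mathsf k_0,\mathsf k_1$, the binary symbols $g,\ell$, and two symbols $f,h$ of rank $\rho$. We call $\star,\mathsf k_0,\mathsf k_1$ the *key symbols*.

Let $p\in[P]$ and $u=\sum_j\beta_jv_j\in V$ with $\beta_j\in\{0,1\}$. We denote by $\langle p,u\rangle$ the non-branching tree that reads $\bot\,\mathsf s^{p-1}\beta_1\cdots\beta_n$ from the leaf upwards.

**Definition 6** A *gadget with stamp $p$* is a tree of one of the following forms.

- $g(f(\langle p,u_1\rangle,\dots,\langle p,u_\rho\rangle),\langle p,u_0\rangle)$. It has one *defect*, the vector $u_0+u_1+\dots+u_\rho$.
- $h(\langle p,u_1\rangle,\dots,\langle p,u_\rho\rangle)$. It has the $\nu$ *defects* $\sum_{j=1}^\rho\alpha_j^{\,l}u_j$ for $0\le l<\nu$.

The *pattern* of a gadget is the set of all $i\in[m]$ such that some defect is non-zero in coordinate $i$. A gadget is *clean* if its pattern is empty.

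The first form will be used against FTA, and the second against binarized automata.

**Definition 7** A *protocol* is a tree built from $\circ$ in $P$ *passes*. In pass $p$ we repeatedly replace the current tree $t$ by $\ell(t,\gamma)$, for any number of gadgets $\gamma$ with stamp $p$, and then put $\#$ on top. Let $z_p$ be the union of the patterns in pass $p$. The protocol, and the sequence $z_1,\dots,z_P$, are *coherent* if

$$N(i)\cap z_{p'}\neq\emptyset\qquad\text{for all }p,p'\in[P]\text{ with }|p-p'|=1\text{ and all }i\in z_p .$$

The *decoy* $D$ is the set of all protocols that are incoherent or contain only clean gadgets.

In a coherent protocol either all $z_p$ are empty or none is.

#### 3.1.2 The targets

There is one target for each $r=(r_1,\dots,r_P)\in V^P$. A protocol *passes the test* $r$ if, for every $p$, every defect $d$ in pass $p$ satisfies $r_p\cdot d=0$. Here $\cdot$ is the standard bilinear form on $\mathbb F^m$. The *key* $w_r$ is a self-delimiting encoding of $(m,N,r)$ as a string over $\{\mathsf k_0,\mathsf k_1\}$. Its length is $O(n^3)$ and does not depend on $r$.

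**Lemma 2** *From $w_r$ one can compute in polynomial time an RFTA $\mathcal R_r$ with $\Theta(n^4)$ states and transitions whose language $L_r$ has the following properties.*

*(i) A tree without key symbols is in $L_r$ iff it is a protocol that is incoherent or passes the test $r$.*

*(ii) Every member of $L_r$ that contains a key symbol contains $\star$, and the symbols directly above each $\star$ spell $w_r$. Some member of size $O(n^4)$ contains $\star$.*

*(iii) The index of $L_r$ is at most $I$.*

The automaton is given in Appendix A.1. By (ii), distinct $r$ yield distinct languages.

**Lemma 3** *For every tree $t$ and uniformly random $r$, the probability that $L_r$ and $D$ disagree on $t$ is at most $2^{-P}$.*

**Proof.** By (i) we have $D\subseteq L_r$, so let $t\notin D$. If $t$ contains a key symbol then by (ii) it lies in $L_r$ for at most one of the $2^{nP}$ values of $r$. Suppose it contains none. If it is not a protocol then it lies in no $L_r$. Otherwise it is coherent and has a non-zero defect $d_p$ in every pass $p$. Then $t\in L_r$ requires $r_p\cdot d_p=0$ for all $p$. These events are independent and have probability $2^{-b}$ each. ■

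#### 3.1.3 Small hypotheses miss the decoy

**Definition 8** A family of non-empty subsets of $[m]$ is *rich* if for every $Z\subseteq[m]$ with $|Z|\le2\theta$ it has a member disjoint from $Z$.

Let $H$ be a hypothesis, $\gamma$ a gadget and $q$ a state. Consider all gadgets of the same form and stamp as $\gamma$ to whose root $H$ can assign $q$, and let $\mathcal Z(\gamma,q)$ be the family of their non-empty patterns. We call $\gamma$ *loose for $H$* if it is clean and $\mathcal Z(\gamma,q)$ is rich for every state $q$ that $H$ can assign to the root of $\gamma$.

**Lemma 4** *If $H$ is small then for every $p\in[P]$ some gadget with stamp $p$ is loose for $H$.*

**Proof.** Two elements of $V^k$ *agree on* $Z\subseteq[m]$ if their corresponding components agree in all coordinates from $Z$. Call $u\in A\subseteq V^k$ *rigid in* $A$ if there is a set $Z$ with $|Z|\le2\theta$ on which no other element of $A$ agrees with $u$. (Such a set is a teaching set in the sense of [11].) A rigid element is determined by $Z$ and by at most $kb\cdot2\theta=km$ further bits. Hence

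$$A\subseteq V^k\text{ has at most }2^{(k+1)m}\text{ rigid elements.} \tag{3}$$

*Case 1: $H$ is an FTA.* Under either of the first two conditions of Definition 5, it has fewer than $I^{\rho-\varepsilon}$ left sides with the symbol $f$. For each state $q$ let

$$A(q)=\{u\in V\mid q\in\delta^*(\langle p,u\rangle)\}.$$

Call $(u_1,\dots,u_\rho)$ *pinned* if there is a left side $f(q_1,\dots,q_\rho)$ such that every $u_j$ is rigid in $A(q_j)$. By (3) and (2), at most $I^{\rho-\varepsilon}2^{2\rho m}<|V|^\rho$ tuples are pinned. Take a tuple that is not, put $u_0=u_1+\dots+u_\rho$, and let $\gamma$ be the resulting gadget of the first form. It is clean because $\mathbb F$ has characteristic 2.

Consider any run on $\gamma$, and let $f(q_1,\dots,q_\rho)$ be the left side it uses at $f$. Then $u_j\in A(q_j)$ for all $j$, and for some $j$ this element is not rigid. Given $Z$ with $|Z|\le2\theta$, we therefore find $u'\in A(q_j)\setminus\{u_j\}$ that agrees with $u_j$ on $Z$. Replacing $\langle p,u_j\rangle$ by $\langle p,u'\rangle$ yields a gadget with a run that has the same root state. Its defect is $u'-u_j$, so its pattern is non-empty and disjoint from $Z$.

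*Case 2: $H$ is a binarized automaton* with encoding $\varphi$. Walk down from the root of $\varphi_h$, always entering a child with the most variables, until at most $2\rho/3$ variables are left. Let $B$ be the subtree reached and $J$ the set of indices of its variables. Then $|J|>\rho/3$, and hence

$$w:=\min(|J|,\rho-|J|)\ge\lceil\rho/3\rceil .$$

For vectors $u=(u_j)_j$ define

$$\sigma(u)=\Big(\sum_{j\in J}\alpha_j^{\,l}u_j\Big)_{0\le l<\nu}\in V^\nu .$$

We claim that $\sigma$ takes at least $2^{wn}$ values on clean gadgets of the second form. Any $\nu$ columns of the Vandermonde matrix $(\alpha_j^{\,l})_{l,j}$ are linearly independent. One of the sets $J$ and $[\rho]\setminus J$ has $w\le\nu$ elements and the other has at least $\nu$. So the $2^{wn}$ choices of vectors on the first set make distinct contributions to the defects, and each can be cancelled by vectors on the second set. The two contributions are then equal, and equal to $\sigma(u)$. This proves the claim.

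Let $A(q)$ be the set of all $\sigma(u)$ such that $q$ can be assigned to the root of $B$ when $\varphi(\langle p,u_j\rangle)$ is substituted for $x_j$, $j\in J$. By (3), (2) and $\nu+1\le2\rho$, fewer than $2^{\lceil\rho/3\rceil n}$ elements of $V^\nu$ are rigid in some $A(q)$. So there is a clean gadget $\gamma$ of the second form whose value $\sigma$ is rigid in no $A(q)$.

Consider any run on $\gamma$, with state $q$ at the root of $B$. Then $\sigma\in A(q)$. Given $Z$ with $|Z|\le2\theta$, some $\sigma'\in A(q)\setminus\{\sigma\}$ agrees with $\sigma$ on $Z$. Replace the vectors with indices in $J$ by vectors witnessing $\sigma'\in A(q)$. The new gadget has a run with the same root state. Its tuple of defects is $\sigma'-\sigma$, so its pattern is non-empty and disjoint from $Z$. ■

We can thus falsify single equations. The next lemma coordinates these changes over all passes.

**Lemma 5** *Let $\mathcal Z_{p,k}$ be rich families for $p\in[P]$ and $k\in[m^2]$. Then there are $z_{p,k}\in\mathcal Z_{p,k}\cup\{\emptyset\}$ such that the sets $z_p=\bigcup_kz_{p,k}$ are non-empty and form a coherent sequence.*

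**Proof.** For $Z\subseteq[m]$, let $O_{p,k}(Z)$ be the union of all members of $\mathcal Z_{p,k}$ that are disjoint from $Z$. Let

$$Y_p(Z)=\{i\in[m]\mid i\in O_{p,k}(Z)\text{ for at least }m\text{ values of }k\}.$$

Suppose $|Z|\le\theta$. Then $|O_{p,k}(Z)|\ge\theta+1$. Otherwise richness would provide a non-empty member disjoint from $Z\cup O_{p,k}(Z)$, contrary to the definition of $O_{p,k}(Z)$. Counting the pairs $(i,k)$ with $i\in O_{p,k}(Z)$ now gives

$$m^2(\theta+1)\le m^2|Y_p(Z)|+m(m-1).$$

So $|Y_p(Z)|\ge\theta$, and Lemma 1 yields $|out(Y_p(Z))|\le\theta/2$.

Consider the map that sends $(Z_1,\dots,Z_P)$ to $(Z'_1,\dots,Z'_P)$, where

$$Z'_p=\bigcup_{p'\in[P],\ |p-p'|=1}out(Y_{p'}(Z_{p'})).$$

Both $Y_{p'}$ and $out$ reverse inclusions, so this map is monotone. By the previous paragraph it preserves the property that all sets have at most $\theta$ elements. Iterating it from $(\emptyset,\dots,\emptyset)$, we thus reach a fixed point $(Z_1,\dots,Z_P)$ with that property.

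Fix $p$. Each of the at most $m$ elements $i\in Y_p(Z_p)$ lies in $O_{p,k}(Z_p)$ for at least $m$ values of $k$. So we can greedily give each of them a value $k$ of its own, and choose $z_{p,k}\in\mathcal Z_{p,k}$ containing $i$ and disjoint from $Z_p$. For all remaining $k$ put $z_{p,k}=\emptyset$. Then

$$\emptyset\neq Y_p(Z_p)\subseteq z_p\qquad\text{and}\qquad z_p\cap Z_p=\emptyset .$$

Finally, let $i\in z_p$ and $|p-p'|=1$. Since $i\notin Z_p$, the fixed point equation gives $i\notin out(Y_{p'}(Z_{p'}))$. Hence $N(i)$ meets $Y_{p'}(Z_{p'})\subseteq z_{p'}$. ■

**Lemma 6** *Every small hypothesis $H$ disagrees with $D$ on some tree $c(H)$ of size $O(n^6)$.*

**Proof.** Let $t$ be the protocol whose pass $p$ consists of $m^2$ copies of a loose gadget $\gamma_p$ with stamp $p$. It lies in $D$ and has size $O(Pm^2(P+n))=O(n^6)$. If $H$ rejects $t$ we are done.

Otherwise fix an accepting run, and let $q_{p,k}$ be its state at the root of the $k$-th gadget of pass $p$. Apply Lemma 5 to the families $\mathcal Z(\gamma_p,q_{p,k})$. Whenever $z_{p,k}\ne\emptyset$, replace that gadget by one of the same form and stamp that has pattern $z_{p,k}$ and admits the root state $q_{p,k}$. The gadgets are disjoint subtrees, also after a binary encoding, so $H$ accepts the new protocol. This protocol has the same size as $t$, is coherent, and contains gadgets that are not clean. Hence it is not in $D$. ■

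#### 3.1.4 The teacher

**Proof of Theorem 1.** The class is $\{L_r\mid r\in V^P\}$. Since $\log I=n+O(\log n)$, part (a) follows from Lemma 2.

For (b), the sample is the member of $L_r$ provided by Lemma 2(ii). The learner looks for $\star$ in any positive example, reads the key above it, and computes $\mathcal R_r$. By (ii), no member of $L_r$ can supply a different key.

For (c), fix a tree $c(H)$ as in Lemma 6 for each small $H$. These trees do not depend on $r$. The teacher for $L_r$ answers an EQ for a small $H$ with $c(H)$ whenever this is a correct counterexample. In all other cases it gives an arbitrary correct answer.

Fix the random choices of the learner. In the *reference run*, MQs are answered according to $D$, an EQ for $H$ is answered with $c(H)$, and the learner is stopped as described in (c). This run does not depend on $r$. At most $\mu$ trees are asked about or returned in it. If $L_r$ agrees with $D$ on all of them then, by induction on the queries, the real run is the reference run. By Lemma 3 this fails with probability at most $\mu2^{-P}$.

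If the reference run ends with an output then that output is correct for at most one $r$, which has probability $2^{-nP}\le2^{-P}$. For large $m$ we have $P=n^2\ge(\log I)^2/2$, so $2^{-P}\le I^{-(\log I)/2}$. Averaging over the random choices of the learner completes the proof. ■

**Corollary 1** *Let $\rho\ge2$ and $\alpha,\beta\ge0$. Suppose a deterministic learner identifies all regular tree languages over the alphabet of Theorem 1 from MQs and EQs in time $O(I_L^{\,\alpha}((\tau_L+1)\zeta)^\beta)$. If its hypotheses are FTA then $\alpha\ge\rho$. If they are FTA or binarized automata then $\alpha\ge\lceil\rho/3\rceil$.*

*In particular, when the alphabet is part of the input, no learner of either kind is polynomial in $I_L$, $\tau_L$, $\zeta$, $|\Sigma|$ and $\rho$.*

**Proof.** Let $k=\rho$ or $k=\lceil\rho/3\rceil$, respectively, and suppose that $\alpha<k-\varepsilon$ for some $0<\varepsilon<1$. Take $I$ large and $\mu=I^\rho$. Then the event in Theorem 1(c) occurs for some target. On this target the learner, until it is stopped, is entitled to only $I^\alpha(\log I)^{O(1)}<I^{k-\varepsilon}$ steps. These suffice neither for $\mu$ queries nor for writing a hypothesis that is not small. So the learner halts of its own accord without a correct answer, a contradiction. ■

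**Remark** The learner of [9] asks a number of queries polynomial in $I_L$ and $\zeta$ for fixed $\rho$. Its hypotheses are deterministic and have at most $I_L$ states, hence at most $|\Sigma|I_L^{\,\rho}$ transitions. So the exponents $1$ and $\rho$ in Definition 5 are optimal.

The exponent $\lceil\rho/3\rceil$ is optimal whenever $3\nmid\rho$. To see this, put $w=\lceil(\rho+1)/3\rceil$ and split the arguments of each symbol into three groups of sizes at most $w$, $w$ and $w-1$. A binarized automaton can collect the tuple of deterministic states for each group. On joining the first two groups it guesses the third tuple and computes the resulting state, and afterwards it verifies the guess. This takes $O(I_L^{\,w})$ states. ♢

### 3.2 MQs, EQs and a sample – SPARSE

The targets above hide the anchors of their states behind a key. We now show that a learner who is given trees for the states escapes the lower bound, for every regular tree language $L$. The rank is no longer fixed, and $f$ denotes an arbitrary symbol.

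Such a learner still cannot afford to try all tuples of states. The following notion singles out the tuples that matter.

**Definition 9** A tuple $(f,t_1^{-1}L,\dots,t_k^{-1}L)$ is *essential for a context* $e$ if $e[f(t_1,\dots,t_k)]\in L$ and this membership is lost whenever one $t_i$ is replaced by a tree with a strictly smaller residual. It is *essential* if it is essential for some context.

This does not depend on the choice of the trees $t_i$, since trees with equal residuals can be exchanged one at a time.

**Lemma 7** *The residuals in an essential tuple are prime, and there are at most $\tau_L$ essential tuples.*

**Proof.** Let the tuple be essential for $e$, and put $e_i=e[f(t_1,\dots,t_{i-1},\Box,t_{i+1},\dots,t_k)]$. The context $e_i$ lies in $t_i^{-1}L$ but in no strictly smaller residual. So $t_i^{-1}L$ is prime.

Now take any RFTA for $L$ and an accepting run on $e[f(t_1,\dots,t_k)]$. Let $f(q_1,\dots,q_k)$ be the left side used at the displayed $f$. Then $e_i\in\mathcal C_{q_i}$, and $\mathcal C_{q_i}\subseteq t_i^{-1}L$ by (1). As $\mathcal C_{q_i}$ is a residual, it equals $t_i^{-1}L$. Hence the tuple is determined by that left side. ■

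The learner SPARSE is shown in Figure 2. It keeps the set $S=Subt(X)$, a set $E$ of contexts, and a set $M$ of trees $f(s_1,\dots,s_k)$ with all $s_i\in S$. For trees $t,t'$ we write

- $t\sqsubseteq t'$ if $e[t]\in L$ implies $e[t']\in L$ for all $e\in E$,
- $t\approx t'$ if $t\sqsubseteq t'$ and $t'\sqsubseteq t$, and
- $t\sqsubset t'$ if $t\sqsubseteq t'$ but not $t'\sqsubseteq t$.

Note that $t^{-1}L\subseteq t'^{-1}L$ always implies $t\sqsubseteq t'$.

The hypothesis $H$ has the states $S$ and the accepting states $S\cap L$. Its transitions are

$$f(s_1,\dots,s_k)\to s\qquad\text{for all }f(s_1,\dots,s_k)\in M\text{ and }s\in S\text{ with }s\sqsubseteq f(s_1,\dots,s_k).$$

Below, $\delta^*$ refers to the current $H$. Each set $\delta^*(t)$ is closed downwards in $S$ under $\sqsubseteq$. All tests for membership in $L$ are MQs.

```
Input: A finite set X of trees, oracles for MQs and EQs.   Output: An FTA.

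 1  S := Subt(X);  E := {□};  M := ∅;
 2  while the EQ for H yields a counterexample c do
 3      if c ∈ L then MISSING(□, c)
 4      else WRONG(□, c, s) for some s ∈ δ*(c) ∩ L;
 5  return H.

procedure WRONG(e, t, s), where t = f(t_1,...,t_k)
 6  find a transition f(s_1,...,s_k) → s with s_i ∈ δ*(t_i) for all i;
 7  if e[f(s_1,...,s_k)] ∉ L then E := E ∪ {e}
 8  else find i such that e' := e[f(t_1,...,t_{i-1},□,s_{i+1},...,s_k)]
             satisfies e'[s_i] ∈ L and e'[t_i] ∉ L;
 9       WRONG(e', t_i, s_i).

procedure MISSING(e, t), where t = f(t_1,...,t_k)
10  for i := 1 to k do
11      e' := e[f(s_1,...,s_{i-1},□,t_{i+1},...,t_k)];
12      if e'[s] ∈ L for some s ∈ δ*(t_i) then s_i := s
        else return MISSING(e', t_i);
13  while some s_i can be replaced by an s ∈ S with s ⊏ s_i
          such that e[f(s_1,...,s_k)] stays in L do replace it;
14  if there is no f(s'_1,...,s'_k) ∈ M with s'_i ≈ s_i for all i
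        then M := M ∪ {f(s_1,...,s_k)}
15  else find i such that e' := e[f(s'_1,...,s'_{i-1},□,s_{i+1},...,s_k)]
             satisfies e'[s_i] ∈ L and e'[s'_i] ∉ L;
16       E := E ∪ {e'}.
```

Figure 2: The algorithm SPARSE

**Theorem 2** *Let $L$ be regular and let $X$ be prime-complete for $L$. Then SPARSE returns an FTA for $L$ after $O(1+\tau_L\|X\|^3)$ EQs. Its running time is bounded by a fixed polynomial in $\|X\|$, $\tau_L$ and $\zeta$, independently of the rank and of $I_L$.*

**Proof.** If $L=\emptyset$ then the first EQ succeeds, so assume $L\ne\emptyset$. For each prime residual fix a *witness* in $S$ having that residual.

*Negative counterexamples.* Every call of WRONG satisfies $s\in\delta^*(t)$, $e[s]\in L$ and $e[t]\notin L$. The transition in line 6 exists because $s\in\delta^*(t)$. If line 8 is reached then replacing $s_1,\dots,s_k$ one by one with $t_1,\dots,t_k$ leads from a member of $L$ to a non-member. So the index $i$ exists, and the recursive call satisfies the same conditions. The recursion descends in $t$ and therefore ends in line 7. There, adding $e$ permanently destroys the relation $s\sqsubseteq f(s_1,\dots,s_k)$ for one pair in $S\times M$.

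*Positive counterexamples.* Every call of MISSING satisfies

$$e[t]\in L\qquad\text{and}\qquad e[s]\notin L\ \text{ for all }s\in\delta^*(t). \tag{4}$$

This holds for the call in line 3, and line 12 preserves it. Consider the last call of the recursion. After line 13 we have $e[f(s_1,\dots,s_k)]\in L$, and $s_i\in\delta^*(t_i)$ for all $i$ by downward closure.

Suppose that line 15 is reached. Then also $s'_i\in\delta^*(t_i)$ for all $i$. We claim that $e[f(s'_1,\dots,s'_k)]\notin L$. Otherwise $e$ lies in some prime residual contained in the residual of $f(s'_1,\dots,s'_k)$. Its witness $s$ satisfies $e[s]\in L$ and $s\sqsubseteq f(s'_1,\dots,s'_k)$. Thus $s\in\delta^*(t)$, contrary to (4). Consequently the index in line 15 exists, and line 16 permanently destroys the relation $s_i\sqsubseteq s'_i$.

*The size of $M$.* Call a maximal period in which $\sqsubseteq$ does not change on $S\times S$ a *phase*. The relation only shrinks and stays reflexive, so there are at most $|S|^2$ phases.

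Suppose that line 14 adds $f(s_1,\dots,s_k)$. Starting from this tree, replace arguments by trees with strictly smaller residuals for as long as membership in $L$ under $e$ can be preserved. As $I_L$ is finite, we arrive at a tuple that is essential for $e$. By Lemma 7 its residuals have witnesses $w_1,\dots,w_k\in S$. They satisfy $w_i^{-1}L\subseteq s_i^{-1}L$ and $e[f(w_1,\dots,w_k)]\in L$. Putting back $s_j$ for all $j\ne i$, one at a time, gives

$$e[f(s_1,\dots,s_{i-1},w_i,s_{i+1},\dots,s_k)]\in L .$$

Since $w_i\sqsubseteq s_i$ and the loop in line 13 has ended, we conclude that $w_i\approx s_i$ for every $i$.

By the test in line 14, two trees added in the same phase therefore cannot lead to the same essential tuple. By Lemma 7, each phase adds at most $\tau_L$ trees, and so $|M|\le\tau_L|S|^2$.

*Complexity.* Every positive counterexample enlarges $M$ or ends a phase, so there are at most $(\tau_L+1)|S|^2$ of them. There are at most $|S||M|\le\tau_L|S|^3$ negative ones. As $|S|\le\|X\|$, the bound on the EQs follows. The last EQ confirms the output.

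Each counterexample adds at most one context to $E$. Every context used arises from a counterexample by replacing disjoint subtrees with $\Box$ or with members of $S$, and thus has size at most $\zeta\|X\|$. The root symbols of the members of $M$ occur in counterexamples, so their ranks are below $\zeta$. Both recursions have depth at most $\zeta$, and line 13 performs at most $k|S|$ replacements. Finally, $H$ has at most $|S||M|$ transitions, and the sets $\delta^*$ are computed bottom-up in polynomial time. ■

## 4 Discussion

Stating the cost of a residual learner in terms of the deterministic automaton may look like a weakness of the analysis. Theorem 1 shows that in the worst case, for trees of rank at least 2, nothing substantially better is possible with automata as hypotheses. The learner may ask any polynomial number of queries in the index and compute without limit, and it must still submit a hypothesis almost as large as a complete table. In particular, the removal of the rank exponent in [10] has no counterpart for residual automata.

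Kasprzik [14] points to the acquisition of candidates for states as a place where exponential cost can hide. Our two theorems make this precise. The anchors of $\mathcal R_r$ form a prime-complete set of polylogarithmic size in $I$. With them, SPARSE needs time polynomial in $\log I$ and $\zeta$. Without them, a learner with FTA hypotheses can be forced to take $I^{\rho-\varepsilon}$ steps. Her conjecture on polynomial characterizability concerns grammars, and we do not decide it. For residual tree automata, however, Theorem 1(b) shows that the full cost can arise on a class that is characterized by single small examples.

The lower bound has limits. It relies on the teacher's freedom to choose counterexamples, and it does not apply to hypothesis formats that describe the decoy concisely, such as arbitrary programs. Its constants grow quickly with $\rho$ and $1/\varepsilon$. It determines the exponent for the size of the hypotheses, but only bounds the exponent for the total time from below. Theorem 2, for its part, charges for the size of the sample, which can be large compared to $\tau_L$, and its output need not be the canonical RFTA.

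## A Appendix

### A.1 Proofs

**Proof of Lemma 1.** Let each $N(i)$ consist of $12b^2$ independent uniform draws from $[m]$. Fix $U,Y\subseteq[m]$ with $|U|>\theta/2=m/(4b)$ and $|Y|\ge\theta=m/(2b)$. The probability that $U\subseteq out(Y)$ is at most

$$\Big(1-\frac1{2b}\Big)^{12b^2\cdot m/(4b)}\le\exp(-3m/2).$$

There are at most $4^m$ pairs $(U,Y)$, and $4<\exp(3/2)$. So with positive probability none of these events occurs. ■

**Proof of Lemma 2.** For $p\in[P]$ we define $\mathbb F$-linear maps $\lambda_{p,0},\dots,\lambda_{p,m}$ on $V$. Let $\lambda_{p,0}(u)=r_p\cdot u$. For $i\in[m]$, let $\lambda_{p,i}(u)$ be the restriction of $u$ to the coordinates in $\{i\}\cup N(i)$. All codomains have constant size. The automaton has four kinds of states.

*Vector states* are the tuples $[p,i,j,y]$ with $p\in[P]$, $0\le i\le m$, $j\in\{0,\dots,n,+\}$ and $y$ in the codomain of $\lambda_{p,i}$. We call $i$ the *track* of the state. The transitions are

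$$\begin{aligned}
\bot&\to[1,i,0,0],\\
\mathsf s([p,i,0,0])&\to[p+1,i,0,0]&&(p<P),\\
\beta([p,i,j-1,y])&\to[p,i,j,\,y+\beta\lambda_{p,i}(v_j)]&&(\beta\in\{0,1\},\ j\in[n]),\\
f([p,i,n,y_1],\dots,[p,i,n,y_\rho])&\to[p,i,+,\,y_1+\dots+y_\rho].
\end{aligned}$$

Thus $\langle p,u\rangle$ reaches exactly the states $[p,i,n,\lambda_{p,i}(u)]$, one on each track.

*Report states* are $any_p$, $ok_p$, $hit_{p,i}$ and $miss_{p,i}$ for $p\in[P]$ and $i\in[m]$. They are reached from the left sides

$$g([p,i,+,y],[p,i,n,y'])\qquad\text{and}\qquad h([p,i,n,y_1],\dots,[p,i,n,y_\rho]).$$

By linearity, such a left side determines the images under $\lambda_{p,i}$ of the defects, namely $y+y'$ and $\sum_j\alpha_j^{\,l}y_j$, respectively.

- For $i=0$ it leads to $any_p$, and also to $ok_p$ if all images are zero.
- For $i\ge1$ it leads to $hit_{p,i}$ if some image is non-zero in coordinate $i$, and to $miss_{p,i}$ if all images vanish on $N(i)$.

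Hence a gadget with stamp $p$ and pattern $z$ reaches $hit_{p,i}$ iff $i\in z$, and it reaches $miss_{p,i}$ iff $N(i)\cap z=\emptyset$.

*Spine states* exist for each $p\in[P+1]$. Omitting the index $p$, they are $test$, $wait$, $done$, and $seen_i$, $after_i$, $before_i$, $seek_i$ for $i\in[m]$. The constant $\circ$ leads to $test$, $wait$ and all $before_i$, with $p=1$. In the following transitions all three states carry the same $p\le P$:

$$\begin{aligned}
&\ell(test,ok)\to test,\qquad \ell(wait,hit_i)\to seen_i,\qquad \ell(seek_i,hit_i)\to done,\\
&\ell(x,any)\to x\quad\text{for }x\in\{wait,done,seen_i,seek_i\},\\
&\ell(x,miss_i)\to x\quad\text{for }x\in\{before_i,after_i\}.
\end{aligned}$$

For $p\le P$, the symbol $\#$ leads from $p$ to $p+1$ as follows:

$$\begin{aligned}
&test\mapsto test,\qquad wait\mapsto wait,\qquad done\mapsto done,\\
&wait\mapsto before_i,\qquad before_i\mapsto seek_i,\qquad seen_i\mapsto after_i,\qquad after_i\mapsto done.
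\end{aligned}$$

The accepting states are $test$ and $done$ with $p=P+1$.

With the transitions given so far, only protocols are accepted. A protocol reaches the accepting state $test$ iff it passes the test $r$. It reaches the accepting state $done$

- by way of $seen_i$ and $after_i$ iff $i\in z_p$ and $N(i)\cap z_{p+1}=\emptyset$ for some $p<P$, and
- by way of $before_i$ and $seek_i$ iff $N(i)\cap z_p=\emptyset$ and $i\in z_{p+1}$ for some $p<P$.

There is no other way to $done$, so this state is reached exactly by the incoherent protocols. The remaining transitions involve only key symbols, and (i) follows.

*Key states.* Let $q_1,\dots,q_K$ be the states defined so far. Then $K=\Theta(Pmn)=\Theta(n^4)$. Add a chain of new non-accepting states that reads $\star\,w_r\,\mathsf k_0^K$ from the leaf upwards. For each $j\in[K]$, add a $\mathsf k_1$-transition to $q_j$ from the chain state reached after $\star\,w_r\,\mathsf k_0^{\,j}$.

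The transitions on key symbols are deterministic. So $\star\,w_r\,\mathsf k_0^{\,j}\,\mathsf k_1$ is an anchor of $q_j$, and the tree leading to a chain state is an anchor of that state. Hence $\mathcal R_r$ is residual. It has $\Theta(n^4)$ states and transitions, and can clearly be computed from $w_r$ in polynomial time.

In a run, key symbols occur only on paths that start at $\star$ and follow the chain. In an accepting run each such path must leave the chain, which is possible only after all of $w_r$ has been read. Moreover, the anchor of an accepting state is a member of $L_r$ of size $O(n^4)$. This proves (ii).

For (iii) we count the sets $\delta^*(t)$. By induction on $t$, each such set contains states of only one kind. It contains at most one key state, and states of the other kinds all carry the same $p$. Furthermore, it contains at most one vector state on each track, because the transitions between vector states are deterministic and never change or mix tracks.

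If $t$ reaches a vector state and contains a key symbol then it contains an anchor of a vector state. It is then confined to the track of that state, and $\delta^*(t)$ is a singleton. If $t$ reaches a vector state and contains no key symbol then $\delta^*(t)$ is determined either by $p$ and a string of at most $n$ bits, or by $p$ and a sum $u_1+\dots+u_\rho\in V$. Altogether there are at most

- $P(2^{n+1}+2^n)$ sets of vector states reached without key symbols,
- $P\,2^{2m+2}$ sets of report states,
- $(P+1)2^{4m+3}$ sets of spine states, and
- $O(n^4)$ further sets, each with at most one element.

Since $b\ge5$ we have $4m\le4n/5$. So for large $m$ the total is at most $4P2^n=I$, and (iii) follows from (1). ■
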